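\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\dist}{dist}

\title{How Many Individuals Does the Private Bootstrap Expose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The private $m$ out of $n$ bootstrap publishes $B$ replicates of a statistic of bounded sensitivity, each perturbed by Gaussian noise. Its privacy analysis concerns the most vulnerable record of the least favorable data set. When the noise is too small for this record, the analysis says nothing about the others, although they are also hidden by the randomness of the resamples.

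We determine the largest number of individuals in one data set whose participation can be detected from the replicates. This number is zero if the noise exceeds an explicit threshold. Below the threshold we give matching upper and lower bounds in terms of $n$, $m$, $B$ and the noise level, with no logarithmic gap. For the rule $m\approx n/B$ of Dette and Graw we show that the nominal guarantee of $\mu$-Gaussian Differential Privacy fails. For a real statistic the number of exposed individuals is then of exact order $\mu\sqrt B$ in the worst case, whatever the sample size. In dimension two or more it is proportional to $B$.
\end{abstract}

\section{Introduction}

Published statistics can reveal that a particular person took part in a study. \emph{Differential Privacy} \citep{dmns} rules this out for every person and every data set, and \emph{Gaussian Differential Privacy} \citep[GDP,][]{drs} expresses the guarantee through the errors of a test. Resampling methods fit this framework badly, since each replicate uses the data again. \citet{wca} add Gaussian noise to the replicates of Efron's bootstrap. \citet{dg} use resamples of size $m<n$, recommend $m\approx n/B$ for $B$ replicates, and add far less noise. Their guarantee is a limit as $B\to\infty$ with $m$ and $n$ fixed. Other resampling procedures, with finite sample guarantees, are due to \citet{cdk}, \citet{ssvl} and \citet{pslm}.

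The rule $m\approx n/B$ lies outside this limit, and we will see that the guarantee does not extend to it. The counterexample, however, is a single outlier among identical records. In other data sets the remaining draws of a resample fluctuate and act as additional noise. This suggests the following question. \emph{How many individuals in one data set can be exposed by the noisy bootstrap?}

Three lines of work bear on it. Per-instance analyses \citep{ywang,fz,thudi} compare the effect of a record with the added noise. When that noise is small, they allow all $n$ individuals to be exposed. Mutual information arguments \citep{bzv,xd} bound the number by the count of bits released. The closest work is that of \citet{blanc}, which builds on the leave-one-out stability of \citet{fs}. It shows that a function of a random subsample of size $m\le n/2$ with $K$ possible values has leave-one-out $\chi^2$-divergences whose sum is $O(Km/n)$. For a real statistic and the rule of \citet{dg}, the last two approaches lead to the orders $B\log n$ and $\mu\sqrt n$. Neither is sharp in general, and we know of no matching bounds for statistics of bounded sensitivity.

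\medskip\noindent
{\bf Our contribution:} We answer the question up to constant factors, for statistics with values in $\R^d$ and fixed $d$.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the noise level at which exposure begins and the largest number of exposed individuals at all smaller noise levels.
\item Theorem~\ref{thm:sum} bounds the total leakage of any set of individuals. The number $K$ in Blanc's bound is replaced by the number of distinguishable values \emph{within the reach of one record}. The remaining range of the statistic enters only through its logarithm.
\item Theorem~\ref{thm:rule} shows that for $m\approx n/B$ the answer is $\min\{(\mu\sqrt B)^d,B\}$, and that the sample mean attains it.
\end{itemize}
The upper bounds rest on a version of the level-one inequality \citep{tal,chang,imr} in which the resampling law is tilted towards the observed value. One of the lower bounds adapts the tribes function of \citet{bl}. That a single record can be detected when the noise is small is well known in related models \citep{cm,bdls,evd}. The new part is the count.

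\medskip\noindent
{\bf Structure of the paper:} Section~\ref{sec:back} describes the mechanism and defines exposure. Section~\ref{sec:main} states the general results, and Section~\ref{sec:rule} treats the rule $m\approx n/B$. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{The Gaussian $m$ out of $n$ bootstrap}

The trade-off function $T(P,Q)(\alpha)$ is the smallest type II error of a level $\alpha$ test of $P$ against $Q$. A mechanism $M$ is $\mu$-GDP if
\[
T(M(S),M(S'))(\alpha)\ge\Phi(\Phi^{-1}(1-\alpha)-\mu)
\]
for all $\alpha$ and all data sets $S,S'$ that differ in one entry.

Let $n\ge2$, $1\le m\le n$ and $S=(x_1,\dots,x_n)\in\mathcal X^n$. Let $\theta:\mathcal X^m\to\R^d$ have sensitivity at most $\Delta>0$, so that changing one argument moves $\theta$ by at most $\Delta$ in the Euclidean norm. For $a>0$, the mechanism $M(S)$ publishes
\begin{equation}\label{eq:mech}
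Y_b=\theta(X^\star_{b,1},\dots,X^\star_{b,m})+\frac{\Delta}{a}\,\zeta_b,\qquad b=1,\dots,B .
\end{equation}
Here the $X^\star_{b,j}$ are drawn uniformly with replacement from $S$, the $\zeta_b$ are standard normal in $\R^d$, and all these variables are independent. A large $a$ means little noise. To obtain the nominal level $\mu$, \citet{dg} take
\begin{equation}\label{eq:muB}
a=\mu_B^\star=\mu\Big(B\,\big(1-(1-1/n)^m\big)\,\frac{n+m-1}{n}\,\frac mn\Big)^{-1/2}.
\end{equation}
Their algorithm also publishes a point estimate, which is $\mu$-GDP on its own, and centers the replicates at it. The values \eqref{eq:mech} can be recovered from its output, and we study this part of the release. We write
\[
q=\frac mn,\qquad \lambda=Bq,\qquad \gamma=Bq^2,\qquad \nu=a\sqrt\gamma .
\]
Thus $\lambda$ is the expected number of times a record is drawn. Under \eqref{eq:muB} we have $\nu^2/2\le\mu^2\le2\nu^2$, so $\nu$ is essentially the nominal privacy level.

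\subsection{Exposure}

Let $M(S_{-i})$ denote the mechanism \eqref{eq:mech} with the same $\theta,m,B,\Delta,a$, but with draws from the $n-1$ records other than $x_i$. Its output does not depend on $x_i$.

\begin{defi}
The \emph{advantage} against individual $i$ is the total variation distance
\[
\adv_i=\max_\alpha\big\{1-\alpha-T(M(S_{-i}),M(S))(\alpha)\big\}.
\]
Individual $i$ is \emph{exposed} if $\adv_i\ge1/2$. We denote by $N=N_d(n,m,B,a)$ the largest number of exposed individuals, over all $\mathcal X$, all $\theta$ of sensitivity at most $\Delta$ and all $S\in\mathcal X^n$.
\end{defi}

As in Differential Privacy, the adversary may know all records, but not which of them were drawn. Let $P$ and $P_{-i}$ be the laws of one replicate under $M(S)$ and $M(S_{-i})$, and put $\chi_i^2=\int(dP_{-i}/dP-1)^2\,dP$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\adv_i^2\le \tfrac B2\KL(P_{-i}\|P)\le\tfrac B2\chi_i^2 .
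\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

\section{Exposure under the $m$ out of $n$ Bootstrap}\label{sec:main}

\paragraph{The number of exposed individuals.} Define
\[
a_0=\sqrt{\log(1+1/\gamma)},\qquad
\beta=\min\Big\{\frac1q,\ a^d,\ \frac{(a\sqrt m)^{d/2}}{\sqrt\gamma}\Big\}
\]
and
\begin{equation}\label{eq:Psi}
\Psi=\min\Big\{n,\ \lambda\log(2+\nu)+\lambda\,\beta\,\frac{\log(2+a)}{\log(2+\beta)}\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $n\ge2$, $1\le m\le n$, $B\ge1$ and $a>0$.
\begin{enumerate}
\item[(1)] If $\lambda<1/2$ or $a\le c\,a_0$, then $N=0$.
\item[(2)] In all cases, $N\le C\,\Psi$.
\item[(3)] If $\lambda\ge C$ and $a\ge C a_0$, then $N\ge c\,\Psi$. This bound is attained by a permutation invariant statistic.
\end{enumerate}
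\end{thm}

The theorem determines the order of $N$ except in the windows $1/2\le\lambda<C$ and $ca_0<a<Ca_0$, where it gives only the upper bound. The case $1\le\lambda\le2$ with the calibration \eqref{eq:muB} is settled in Section~\ref{sec:rule}.

The two summands in \eqref{eq:Psi} correspond to two kinds of leakage. In the first, every replicate carries weak evidence about many individuals, and the evidence accumulates. In the second, a replicate points to a few individuals and multiplies the probability that they were drawn by about $\beta$. There are three limits on this factor. A probability cannot exceed one. A single record can move the statistic to only about $a^d$ distinguishable values. Finally, the statistic has only about $(a\sqrt m)^d$ distinguishable values in total, and all exposed individuals must share them.

For a real statistic the theorem gives the following orders, each truncated at $n$.
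\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
resample size & threshold $a_0$ & $N$ for $a\ge Ca_0$\\ \hline
$m=n$ & $1/\sqrt B$ & $B\log(a\sqrt B)$\\
$m\asymp n/\sqrt B$ & $1$ & $a\sqrt B$, if $a^2\le\min\{B,m\}$\\
$m\asymp n/B$, $\lambda\ge C$ & $\sqrt{\log B}$ & $a$, if $a\le B$; \quad $B\log a/\log B$, if $a\ge B$
\end{tabular}
\end{center}

\paragraph{Total leakage.} The next result also covers the individuals who are not exposed.

\begin{thm}\label{thm:sum}
For every $\theta$, every $S$ and every set $A$ of $k$ individuals,
\[
\sum_{i\in A}\chi_i^2\ \le\ Cq\log(1+kqa^2)+C\min\Big\{q(1+a)^d,\ \frac{\log(2+a)}{\log(e/q)}\Big\}.
\]
\end{thm}

For example, let $d=1$ and $a=1$. A replicate then has about $\sqrt m$ distinguishable values, so that counting values as in \citet{blanc} gives the order $q\sqrt m$ for the sum over all individuals. Theorem~\ref{thm:sum} gives $q\log(1+m)$.

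\begin{rem}\label{rem:ext}~
\begin{itemize}
\item[(1)] Theorem~\ref{thm:main}(2) and Theorem~\ref{thm:sum} remain true if no noise is added and the replicates are rounded down to a grid of mesh $\Delta/a$.
\item[(2)] Suppose that the statistic in each replicate may be chosen on the basis of the earlier outputs, as in noisy stochastic gradient descent. Then the number of exposed individuals is still at most
\[
C\lambda\log(2+\nu)+C\min\big\{\lambda(1+a)^d,\ B\log(2+a)/\log(e/q)\big\}.
\]
\end{itemize}
\end{rem}

\paragraph{Choice of $m$ and $B$.} Let $d=1$ and $\Delta=l/m$. The noise adds the variance $l^2/(ma^2)$ to the rescaled replicate $\sqrt m\,Y_b$, and this variance lengthens a bootstrap confidence interval. Suppose that $\lambda\ge C$ and that nobody may be exposed. By Theorem~\ref{thm:main}, the smallest admissible variance is of order
\[
\frac{l^2}{m\log\big(1+n^2/(Bm^2)\big)} .
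\]
It is minimal for $m\asymp n/\sqrt B$, where it has order $l^2\sqrt B/n$. For $m=n$ the order is $l^2B/n$, and for $m\asymp n/B$ it is $l^2B/(n\log B)$. The best choice of $m$ therefore reduces the variance by a factor $\sqrt B$. The calibration \eqref{eq:muB} suggests a factor $B$.

\section{The rule $m\approx n/B$}\label{sec:rule}

We now consider $n\le mB\le2n$ and $a=\mu_B^\star$, so that $a\asymp\mu\sqrt B$. This covers all simulations of the $m$ out of $n$ bootstrap in \citet{dg}. Since $a_0\asymp\sqrt{\log B}$, the noise is far below the level that protects everybody.

\begin{thm}\label{thm:rule}
Let $\mu>0$. There is a constant $B_0=B_0(\mu,d)$ such that, for $B\ge B_0$, $n\le mB\le2n$ and $a=\mu_B^\star$,
\[
N\asymp\min\big\{(\mu\sqrt B)^d,\ B\big\}.
\]
The lower bound is attained by the mean of data in $[0,1]^d$. For this statistic there are also two data sets of size $n$ that differ in one entry, and a test between them with power at least $0.62$ whose size tends to zero as $B\to\infty$.
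\end{thm}

Hence, along this rule, the mechanism is not asymptotically $\mu'$-GDP for any finite $\mu'$. This does not contradict Theorem~3.1 of \citet{dg}, in which $m$ and $n$ are fixed and $\mu_B^\star\to0$.

The effect is visible at practical sample sizes. One of their settings has data in $[-5,5]$, $n=5000$, $m=5$, $B=1000$ and total level $1$, of which $\mu=1/\sqrt2$ is assigned to the replicates. Then $a\approx22.36$. Compare the data set with all entries $-5$ to the one in which a single entry is $5$, and reject if some replicate of the mean exceeds $-4$. This test has size at most $1000\,\Phi(-a/2)<10^{-25}$ and power at least $(1-e^{-1})\Phi(a/2)>0.63$. Under $1$-GDP, a test of this size has power below $10^{-20}$.

On the other hand, the damage is confined to few individuals. For every real statistic and every data set, \eqref{eq:pinsker} and Theorem~\ref{thm:sum} give
\[
\frac1n\sum_{i=1}^n\adv_i^2\ \le\ C\,\frac{\mu\sqrt B+\log(2+n\mu^2)}{n}.
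\]
Since $B\le 2n$, the advantage against a typical individual tends to zero as $n\to\infty$. This is a statement about averages and does not replace Differential Privacy.

\appendix
\section*{Appendix}
\section{Proofs}

We normalize $\Delta=1$. Let $I=(I_1,\dots,I_m)$ be uniform on $[n]^m$, where $[n]=\{1,\dots,n\}$. Write one replicate as
\[
Y=F+\zeta/a,\qquad F=F(I)=\theta(x_{I_1},\dots,x_{I_m}).
\]
Let $K_i$ be the number of occurrences of $i$ in $I$, and put $\xi_i=\ind\{K_i\ge1\}$ and $\bar q=\E\xi_i$. Then $\bar q\le\min\{q,3/4\}$. For a random element $O$ let $\pi_i(O)=\PP(\xi_i=1\mid O)$. The law $P_{-i}$ is that of $Y$ given $\xi_i=0$. Its density with respect to $P$ is $(1-\pi_i(Y))/(1-\bar q)$, and hence
\begin{equation}\label{eq:chi}
\chi_i^2\le16\,\E\big(\pi_i(Y)-\bar q\big)^2 .
\end{equation}

We use the following coupling for a proper subset $A\subset[n]$ of size $k$. Draw $I^0$ uniformly from $([n]\setminus A)^m$. Replace each coordinate independently, with probability $k/n$, by a uniform element of $A$. The result $I$ is uniform on $[n]^m$, and $K_A=(K_i)_{i\in A}$ is independent of $I^0$.

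\subsection{Proof of Theorem~\ref{thm:sum}}

Values of $\pi_i$ of order $q$ are controlled by the mutual information $\MI$. Larger values are controlled by Lemma~\ref{lem:level}.

\begin{lemma}\label{lem:info}
If $|A|=k$, then $\sum_{i\in A}\MI(\xi_i;Y)\le C\log(2+kqa^2)$.
\end{lemma}

\begin{proof}
After splitting $A$ into at most three parts, we may assume $k\le n/2$. Let $\Pi=\Poi(q)^{\otimes A}$. The counts $K_1,\dots,K_n$ have the law of independent $\Poi(q)$ variables conditioned to sum to $m$. By Stirling's formula, the density of $K_A$ with respect to $\Pi$ is therefore at most
\[
\frac{\max_j\PP(\Poi((n-k)q)=j)}{\PP(\Poi(m)=m)}\le C,
\]
because $(n-k)q\ge m/2$. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_{i\in A}\MI(\xi_i;Y)\le\sum_{i\in A}\E\KL\big(\mathcal L(K_i|Y)\,\|\Poi(q)\big)
\le\E\KL\big(\mathcal L(K_A|Y)\,\|\,\Pi\big)\le\MI(K_A;Y)+C .
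\]
Given $I^0$, the coordinates of $I$ are independent, and each differs from that of $I^0$ with probability $k/n$. By the Efron--Stein inequality, the conditional covariance of $F$ has trace at most $mk/n=kq$. The independence of $K_A$ and $I^0$ and the maximal entropy property of the normal law now give
\[
\MI(K_A;Y)\le\MI(K_A;Y\mid I^0)\le\MI(I;Y\mid I^0)\le\tfrac d2\log(1+kqa^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:level}
Let $Q$ be a law on $[n]^m$ with $Q(I_j=i\mid I_1,\dots,I_{j-1})\le e/n$ for all $i,j$. Let $Q'$ be a law with $Q'\le\rho Q$. Put $w_i=Q'(\xi_i=1)$ if this probability is at least $e^3q$, and $w_i=0$ otherwise. Then
\[
\sum_iw_i^2\le4eq\rho\qquad\text{and}\qquad\sum_iw_i\log(w_i/q)\le3\log\rho .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_iw_i^2$ and $W=\sum_jw_{I_j}\ge\sum_iw_i\xi_i$, so that $\E_{Q'}W\ge\Sigma$. Under $Q$, the compensator of $W$ satisfies
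\[
\sum_j\E_Q[w_{I_j}\mid I_1,\dots,I_{j-1}]\le eq\sum_iw_i\le e^{-2}\Sigma\le\Sigma/2 .
\]
The difference $W_0$ of $W$ and its compensator is a sum of martingale differences, so $\E_QW_0^2\le eq\Sigma$. Thus $\Sigma/2\le\E_{Q'}W_0\le(\rho\,eq\Sigma)^{1/2}$, which is the first bound.

For the second, let $t_i=\log(w_i/(eq))$ if $w_i>0$ and $t_i=0$ otherwise. Then $t_i\ge0$, and successive conditioning gives
\[
\E_Q\exp\Big(\sum_jt_{I_j}\Big)\le\Big(1+\frac en\sum_i(e^{t_i}-1)\Big)^m\le\exp\Big(\sum_iw_i\Big).
\]
By Jensen's inequality, $\sum_it_iw_i\le\E_{Q'}\sum_jt_{I_j}\le\log\rho+\sum_iw_i$. Equivalently, $\sum_iw_i(\log(w_i/q)-2)\le\log\rho$. The claim follows because $\log(w_i/q)\ge3$ whenever $w_i>0$.
\end{proof}

\paragraph{Discretization.} Let $h=1/(2a\sqrt d)$ and
\[
D=(U,V)=\big(\lfloor F/h\rfloor,\lfloor Y/h\rfloor\big)\in\Z^d\times\Z^d .
\]
The cubes of the grid $h\Z^d$ have diameter $1/(2a)$. Let $\varphi$ be the standard normal density. If $f,f'$ lie in one cube and $y,y'$ lie in one cube, then
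\[
\frac{\varphi(a(y-f))\,\varphi(a(y'-f'))}{\varphi(a(y'-f))\,\varphi(a(y-f'))}=e^{a^2\langle y-y',f-f'\rangle}\le2 .
\]
So the law of $I$ given $U=u$, $Y=y$ is at most twice its law given $U=u$, $Y=y'$. Averaging over $y'$ in the cube yields
\begin{equation}\label{eq:disc}
\pi_i(U,Y)\le2\pi_i(D).
\end{equation}

\paragraph{Tilting.} For $u\in\Z^d$ define a law on $[n]^m$ by
\[
Q_u(I)=\frac{n^{-m}e^{-(a\wedge1)\|F(I)-hu\|}}{z_u},\qquad z_u=\E e^{-(a\wedge1)\|F-hu\|}.
\]
Changing one coordinate of $I$ changes $Q_u(I)$ by a factor of at most $e$. Given all other coordinates, $I_j$ therefore takes each value with probability at most $e/n$, and $Q_u$ satisfies the hypothesis of Lemma~\ref{lem:level}. Moreover,
\[
\PP(D=(u,v)\mid I)\le Ce^{-c\|v-u\|^2}\ind\{U=u\}\le Ce^{-c\|v-u\|^2}e^{-(a\wedge1)\|F-hu\|}.
\]
Hence the law of $I$ given $D=(u,v)$ is at most $\rho(u,v)Q_u$, where
\[
\rho(u,v)=\frac{Ce^{-c\|v-u\|^2}z_u}{\PP(D=(u,v))}\ge1 .
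\]
Since $(a\wedge1)h\asymp1/(1+a)$, summation over the grid gives
\begin{equation}\label{eq:rho}
\E\rho(D)\le C\sum_uz_u\le C(1+a)^d .
\end{equation}
Put $w_i=w_i(D)=\pi_i(D)\ind\{\pi_i(D)\ge e^3q\}$. By Lemma~\ref{lem:level},
\begin{equation}\label{eq:w}
\sum_iw_i^2\le4eq\rho(D),\qquad\sum_iw_i\log(w_i/q)\le3\log\rho(D).
\end{equation}

\paragraph{Conclusion.} Let $\tau=2e^3q$. The binary relative entropy satisfies $\mathrm{kl}(\pi,\bar q)\ge(\pi-\bar q)^2/(2\max\{\pi,\bar q\})$. Treating $\pi\le2\tau$ and $\pi>2\tau$ separately, we obtain
\[
(\pi-\bar q)^2\le4\tau\,\mathrm{kl}(\pi,\bar q)+4(\pi-\tau)_+^2 .
\]
By Jensen's inequality and \eqref{eq:disc},
\[
\E(\pi_i(Y)-\tau)_+^2\le\E(\pi_i(U,Y)-\tau)_+^2\le\E(2\pi_i(D)-\tau)_+^2\le4\E w_i^2 .
\]
Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:split}
\chi_i^2\le Cq\MI(\xi_i;Y)+C\,\E w_i^2 .
\end{equation}
By \eqref{eq:rho} and \eqref{eq:w}, we have $\sum_i\E w_i^2\le Cq(1+a)^d$. The function $w\mapsto w/\log(w/q)$ increases on $[e^3q,1]$, so that $w_i^2\le Cw_i\log(w_i/q)/\log(e/q)$. The second bound in \eqref{eq:w} and Jensen's inequality then give $\sum_i\E w_i^2\le C\log(2+a)/\log(e/q)$. Now sum \eqref{eq:split} over $A$ and use Lemma~\ref{lem:info}. The resulting additive term $Cq$ is absorbed by the minimum in the theorem, since $q\log(e/q)\le1$. \qed

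\subsection{Proof of Theorem~\ref{thm:main}, parts (1) and (2)}

\paragraph{Part (1).} The law $M(S_{-i})$ is $M(S)$ conditioned on the event that $i$ is never drawn. Hence $\adv_i\le\lambda$, which settles the case $\lambda<1/2$.

For the other case use the coupling with $A=\{i\}$. Let $p_j=\PP(K_i=j)$, so that $p_0\ge1/4$ and $p_j\le q^j/j!$. Given $I^0$, the replicate has a density $f=\sum_jp_jf_j$. Here $f_0$ is the density of $F(I^0)+\zeta/a$, and $f_j$ is a mixture of translates of $f_0$ by vectors of norm at most $j$. Averaging $f_0$ over $I^0$ gives $P_{-i}$. By convexity, $\chi_i^2\le\E\int(f-f_0)^2/f$. Convexity also gives
\[
\int\frac{(f_1-f_0)^2}{f_0}\le e^{a^2}-1,\qquad
\int\frac{(f_j-f_0)^2}{f_j+f_0}\le2\int\big(\sqrt{f_j}-\sqrt{f_0}\big)^2\le\frac{j^2a^2}2 .
\]
Use $f\ge f_0/4$ for $j=1$ and $f\ge p_j(f_0+f_j)/4$ for $j\ge2$. Minkowski's inequality yields
\[
\chi_i\le2q\sqrt{e^{a^2}-1}+\sum_{j\ge2}\sqrt{2p_j}\,ja\le Cq\sqrt{e^{a^2}-1}.
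\]
The same expression appears in the limit theorem of \citet{bdls} for Poisson sampling. If $a\le ca_0$ with $c\le1$, then $e^{a^2}-1\le c^2(e^{a_0^2}-1)=c^2/\gamma$. By \eqref{eq:pinsker}, $\adv_i^2\le Cc^2$, which is less than $1/4$ for small $c$.

\paragraph{Part (2).} By \eqref{eq:pinsker} and \eqref{eq:split}, an exposed individual satisfies $\MI(\xi_i;Y)\ge c/\lambda$ or $\E w_i^2\ge c/B$. Let $k_1$ and $k_2$ be the numbers of individuals with the first and the second property.

Put $x=k_1/\lambda$, so that $k_1qa^2=x\nu^2$. Lemma~\ref{lem:info} gives
\[
x\le C\log(2+x\nu^2)\le C\log(2+x)+C\log(2+\nu).
\]
Hence $k_1\le C\lambda\log(2+\nu)$.

By \eqref{eq:rho} and \eqref{eq:w}, we have $k_2\le C\lambda(1+a)^d$. This is sufficient if $a\le2$ or $\beta=a^d$. In the remaining cases let $\beta'=\max\{\beta,e^3\}$, and split $\E w_i^2=s_i+s_i'$ according to whether $w_i\le\beta'q$ or $w_i>\beta'q$. For $e^3q\le w\le\beta'q$ we have $w^2\le(\beta'q/\log\beta')\,w\log(w/q)$. Thus \eqref{eq:w} gives
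\begin{equation}\label{eq:s}
B\sum_is_i\le C\lambda\beta'\,\frac{\log(2+a)}{\log\beta'} .
\end{equation}
If $\beta=1/q$, then all $s_i'$ vanish. Otherwise $\lambda\beta=\sqrt B(a\sqrt m)^{d/2}$. Subadditivity of the square root and \eqref{eq:w} give
\[
\sum_i\sqrt{s_i'}\le\sum_{\delta}\sqrt{\PP(D=\delta)}\sum_iw_i(\delta)\ind\{w_i(\delta)>\beta'q\}
\le\frac3{\log\beta'}\sum_\delta\sqrt{\PP(D=\delta)}\,\log\rho(\delta).
\]
Let $\omega(u,v)=(1+\|hu-\E F\|/\sqrt m)^{d+1}(1+\|v-u\|)^{d+1}$. Since $a>2$, we have $\sum_\delta1/\omega(\delta)\le C(a\sqrt m)^d$. The bounded differences inequality, applied to each coordinate of $F$, and the Gaussian tails of $V-U$ give $\E\omega(D)^2\le C$. Markov's inequality and \eqref{eq:rho} give $\E\log^4\rho(D)\le C\log^4(2+a)$. By the Cauchy--Schwarz inequality, used twice,
\[
\sum_\delta\sqrt{\PP(D=\delta)}\log\rho(\delta)
\le\Big(\sum_\delta\frac1{\omega(\delta)}\Big)^{1/2}\big(\E\omega(D)^2\;\E\log^4\rho(D)\big)^{1/4}
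\le C(a\sqrt m)^{d/2}\log(2+a).
\]
So $\sum_i\sqrt{Bs_i'}$ also satisfies the bound in \eqref{eq:s}. Each of the $k_2$ individuals has $Bs_i\ge c/2$ or $Bs_i'\ge c/2$, and therefore
\[
k_2\le C\lambda\beta'\log(2+a)/\log\beta' .
\]
If $\beta\ge1$, then $\beta'\asymp\beta$ and we are done. If $\beta<1$, then $\gamma>1$ because $a>2$. Hence $a\le\nu$ and $k_2\le C\lambda\log(2+\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}, part (3)}

We take $\mathcal X=[n]$ and $x_i=i$, and construct permutation invariant statistics $F$ of sensitivity at most $2\sqrt d$, observed as $Y=F+\zeta/a$. This suffices, because dividing $a$ by $2\sqrt d$ changes $\Psi$ by at most a constant factor. Throughout this subsection, $\lambda$ and $a/a_0$ exceed a large constant that is chosen last.

\begin{lemma}\label{lem:test}
Let $H$ be an event determined by $Y$. If $\Cov(\ind_H,\xi_i)\ge\delta>0$ and $B\delta^2\ge16\,\PP(H)$, then $i$ is exposed.
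\end{lemma}

\begin{proof}
We have $P(H)-P_{-i}(H)=\Cov(\ind_H,\xi_i)/(1-\bar q)\ge\delta$. Compare the frequency of $H$ among the replicates with the midpoint of these two probabilities. By Chebyshev's inequality, both errors are at most $4\PP(H)/(B\delta^2)\le1/4$.
\end{proof}

The first construction stores one bit about each of several groups, on different scales.

\begin{lemma}\label{lem:bits}
There is a constant $C_1\ge1$ such that, if $\gamma\ge C_1$, some statistic exposes at least $c\min\{n,\lambda\log(2+\nu)\}$ individuals.
\end{lemma}

\begin{proof}
We use only one coordinate of $\R^d$. Let $\varepsilon$ be a small absolute constant.

Suppose first that $\varepsilon\lambda\ge n/2$. Let $F$ count the draws from a fixed set of $\lfloor n/2\rfloor$ records. Removing one of them lowers $\E F$ by at least $q/2$. Under both hypotheses the average of the replicates has variance at most
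\[
(m+a^{-2})/B=q^2(n/\lambda+\nu^{-2})\le q^2(2\varepsilon+\nu^{-2}).
\]
Since $a_0^2\ge1/(2\gamma)$, the quantity $\nu$ is large. Chebyshev's inequality shows that all $\lfloor n/2\rfloor$ records are exposed.

Now let $\varepsilon\lambda<n/2$ and $g=\lfloor\varepsilon\lambda\rfloor\ge2$. Take $L$ disjoint groups of $g$ records, and let $W_r$ count the draws from group $r$. It is binomial, with variance $\sigma^2\in[gq/2,gq]$. As $gq\ge\varepsilon\gamma/2$, we can make $\sigma$ large by the choice of $C_1$. With a small absolute constant $\eta$, put
\[
w_0=\lfloor gq\rfloor+\tfrac12,\qquad h_r=\eta\sigma4^{-r},\qquad
F=\sum_{r=1}^L\max\{-h_r,\min\{h_r,W_r-w_0\}\}.
\]
The sensitivity of $F$ is at most $2$. Let $L$ be the largest integer with $Lg\le n$ and $ah_L\ge1/\eta$. Since $a\sigma\asymp\nu$ is large, $Lg\asymp\min\{n,\lambda\log(2+\nu)\}$.

At most $4h_r$ integers are at distance less than $h_r$ from $w_0$, and each is taken by $W_r$ with probability at most $C/\sigma$. So, with probability at least $1-C\eta$, we have $F=\sum_rh_r\operatorname{sign}(W_r-w_0)$. The $2^L$ points $\sum_r\pm h_r$ are at least $h_L$ apart, and $\PP(|\zeta|/a\ge h_L/2)\le4\eta^2$. Let $H$ be the event that the point nearest to $Y$ has a positive $r$th sign. Then $H$ and $\{W_r>w_0\}$ differ with probability at most $C\eta$.

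For $i$ in group $r$ we have $\pi_i(W_1,\dots,W_L)=\psi(W_r)$, where $\psi(w)=1-(1-1/g)^w$. On the nonnegative integers $\psi$ is $1/g$-Lipschitz, so $\psi(W_r)$ has standard deviation at most $\sigma/g$. Also $\psi'\ge1/(8g)$ below $w_0$. If $W'$ is an independent copy of $W_r$, the Berry--Esseen theorem gives
\[
\Cov\big(\ind\{W_r>w_0\},\psi(W_r)\big)
=\E\big[\ind\{W_r>w_0>W'\}(\psi(W_r)-\psi(W'))\big]
\ge c\,\big(\psi(w_0)-\psi(w_0-\sigma)\big)\ge\frac{c\,\sigma}{8g}.
\]
The replicate depends on $I$ only through $W_1,\dots,W_L$. By the Cauchy--Schwarz inequality,
\[
\Cov(\ind_H,\xi_i)=\Cov(\ind_H,\psi(W_r))\ge\big(c/8-\sqrt{C\eta}\big)\,\sigma/g\ge c'\sigma/g
\]
for small $\eta$, where $c'$ does not depend on $\varepsilon$. Finally, $B\sigma^2/g^2\ge\lambda/(2g)\ge1/(2\varepsilon)$. For small $\varepsilon$, Lemma~\ref{lem:test} shows that all $Lg$ records are exposed.
\end{proof}

In the second construction the digits of the statistic name small sets of groups that were all drawn. The integer part decides which records can be named.

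\begin{lemma}\label{lem:tribes}
There are constants $\varepsilon_0\le1/4$ and $C_0$ with the following property. Let $g,J,L,t,R$ be positive integers, let $s\ge2$, and put $p_*=\min\{1/s,(gq/10)^J\}$. Suppose that $g$ is a multiple of $2^d$ and that
\begin{gather}
gq\le\varepsilon_0,\qquad J\le m,\qquad t\le\sqrt m,\qquad R\ge16,\qquad s\le(R/8)^d,\qquad R^L\le a,\label{eq:c1}\\
Bp_*\ge C_0t^dg^2,\label{eq:c2}\\
\exp(-a^2R^{2-2L}/512)\le p_* .\label{eq:c3}
\end{gather}
Then some statistic exposes at least $c\min\{n,t^dLsJg\}$ individuals.
\end{lemma}

\begin{proof}
\emph{The data.} Let $n'=2^d\lfloor n/2^d\rfloor\ge n/2$, and call the last $n-n'$ records spare. The event $\Omega$ that no spare record is drawn has probability at least $1-2^dq\ge3/4$. Since $Jg\le mg\le n'/2$, there is a prime $s'$ between $\frac12\min\{s,n'/(Jg)\}$ and $\min\{s,n'/(Jg)\}$.

A \emph{group} consists of $g$ records, a \emph{tribe} of $J$ groups, and a \emph{panel} of $s'$ tribes indexed by $\Z_{s'}$. Form disjoint panels from the first $n'$ records, and assign one to each of as many pairs $(z,r)\in\Z_t^d\times[L]$ as possible. Together they contain at least $c\min\{n,t^dLsJg\}$ records, and we show that all of these are exposed. Collect the unused records among the first $n'$ in one further group. Give each record a label in $\{0,1\}^d$ such that all labels are equally frequent within each group. Spare records get the label $0$.

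\emph{The statistic.} A tribe is \emph{complete} if each of its groups occurs in the resample. Since $s'$ is prime, rotations act freely on the nonempty proper subsets of $\Z_{s'}$. We can therefore select one element from each such subset by a rule that commutes with rotations. A panel \emph{selects} the tribe that this rule picks from its set of complete tribes. If none or all of its tribes are complete, it selects nothing. Give the elements of $\Z_{s'}$ distinct codes in $\Z^d\cap[R/4,R/2]^d$, which is possible by \eqref{eq:c1}.

Let $Z$ be the sum of the labels in the resample, and call $z=Z\bmod t$ its \emph{class}. If $\Omega$ holds and the panel $(z,r)$ exists and selects a tribe, let $u_r$ be the code of that tribe. Otherwise let $u_r=0$. Put
\[
F=Z+\sum_{r=1}^LR^{-r}u_r .
\]
Then
\begin{equation}\label{eq:digits}
F\in Z+[0,1]^d,\qquad R^rF\in u_r+[0,1]^d+R\Z^d ,
\end{equation}
and the sensitivity of $F$ is at most $2\sqrt d$.

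\emph{Selection probabilities.} Condition on $\Omega$, and let $p$ be the probability that a given tribe is complete. Then $p\le gm/n'\le1/2$. Requiring exactly one draw from each of its groups gives
\[
p\ge\frac{m!}{(m-J)!}\Big(\frac g{n'}\Big)^J\Big(1-\frac{Jg}{n'}\Big)^{m-J}\ge\Big(\frac{gq}e\Big)^Je^{-4Jgq}\ge\Big(\frac{gq}{10}\Big)^J .
\]
Multinomial counts are negatively associated \citep{jp}. Hence a panel has no complete tribe with probability at most $(1-p)^{s'}$, and only complete tribes with probability at most $p^{s'}$. By rotational symmetry, every tribe is selected by its panel with the same probability
\[
p_1\ge\frac{1-(1-p)^{s'}-p^{s'}}{s'}\ge c\min\{1/s',p\}\ge cp_* .
\]

\emph{Class probabilities.} Let $2\le t\le\sqrt m$ and $m'\in\{m-1,m\}$. Then
\[
\sum_{j=1}^{t-1}|\cos(\pi j/t)|^{m'}\le2\sum_{j\ge1}e^{-3\pi^2j^2/8}<0.1 .
\]
By Fourier inversion, a sum of $m'$ independent uniform labels lies in each class with probability between $(0.9/t)^d$ and $(1.1/t)^d$. For $t=1$ this is trivial. Without conditioning on $\Omega$, the law of a label dominates half the uniform law. Its characteristic function is then bounded by $e^{-c\|\omega\|^2}$ for $\omega\in[-\pi,\pi]^d$, and Fourier inversion shows that each class has probability at most $Ct^{-d}$.

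\emph{The test.} Let $i$ belong to the tribe with code $u$ in the panel $(z,r)$. With $\dist$ denoting the distance in the maximum norm, put
\[
H=\big\{\dist(Y,z+t\Z^d)\le2,\ \ \dist(R^rY,u+R\Z^d)\le2\big\}.
\]
By \eqref{eq:digits} and $R^r\le a$, the event $H$ occurs if the class is $z$, $u_r=u$ and $\|\zeta\|_\infty\le1$. Given $\Omega$ and the sequence of groups drawn, the draws are independent and uniform within their groups. This sequence determines the selections of all panels. If the tribe of $i$ is selected, the first draw from the group of $i$ equals $i$ with probability $1/g$, and the other $m-1$ labels are independent and uniform. Hence
\[
\PP(H,\ \xi_i=1)\ge c\,p_1t^{-d}/g .
\]

For an upper bound on $\PP(H)$, condition on $\zeta$. By \eqref{eq:digits}, the event $H$ confines the class and $u_r$ to at most $C$ values each. A given class together with a given nonzero value of $u_r$ has probability at most $Cp_1t^{-d}$. The value $u_r=0$ is possible only if the first coordinate of $R^r\zeta/a$ has absolute value at least $R/4-3\ge R/16$. By \eqref{eq:c3}, this has probability at most $2p_*$. Therefore $\PP(H)\le Cp_1t^{-d}$.

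It follows that $\Cov(\ind_H,\xi_i)\ge(c/g-Cq)\,p_1t^{-d}\ge c\,p_1t^{-d}/(2g)$ if $\varepsilon_0$ is small. By \eqref{eq:c2}, Lemma~\ref{lem:test} applies if $C_0$ is large.
\end{proof}

\begin{lemma}\label{lem:param}
There is a constant $C_2$ such that, if $\beta\ge C_2$, some statistic exposes at least $c\min\{n,\lambda\beta\log a/\log\beta\}$ individuals.
\end{lemma}

\begin{proof}
Let $\varepsilon=\min\{32^{-d},1/(20C_0)\}$ and $\beta_0=\varepsilon\beta$. By the choice of $C_2$, both $\beta_0$ and $a\ge\beta^{1/d}$ are as large as we need. We choose the parameters of Lemma~\ref{lem:tribes}.

\emph{Case 1: $\varepsilon\gamma\beta_0\le1$.} Take $t=J=1$, $s=\beta_0$ and a multiple $g$ of $2^d$ in $[\varepsilon\lambda/2,\varepsilon\lambda]$. Then $gq\le\varepsilon\gamma\le1/\beta_0$, so $p_*=gq/10\ge\varepsilon\gamma/20$. Moreover, $Bp_*/g^2=\lambda/(10g)\ge C_0$.

\emph{Case 2: $\varepsilon\gamma\beta_0>1$.} Since $\beta_0q\le\varepsilon$, there is a multiple $g$ of $2^d$ with $1/(2\beta_0)\le gq\le1/\beta_0$. Let $G=\varepsilon\gamma\beta_0^2$. By the definition of $\beta$, we have $\beta_0<G\le\varepsilon(a\sqrt m)^d$. Put
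\[
t=\big\lfloor\min\{\sqrt m,(G/\beta_0)^{1/d}\}\big\rfloor,\qquad s=\frac G{t^d},\qquad
J=\min\Big\{m,\Big\lfloor\frac{\log(20s)}{\log(20\beta_0)}\Big\rfloor\Big\}.
\]
Then $p_*\ge1/(20s)$, and $Bp_*/(t^dg^2)\ge\gamma\beta_0^2/(20G)\ge C_0$.

In both cases $\beta_0\le s\le2^d\varepsilon a^d$ and $t^dsg\ge\varepsilon\lambda\beta_0/2$. Put
\[
R=\lceil8s^{1/d}\rceil,\qquad L=\max\Big\{1,\Big\lfloor\frac{\log a}{2\log R}\Big\rfloor\Big\}.
\]
Then $16\le R\le a$, and \eqref{eq:c1} and \eqref{eq:c2} hold.

We check \eqref{eq:c3}. Since $aR^{1-L}\ge\sqrt a$ and $a$ is large, it holds whenever $p_*\ge\varepsilon a^{-d}/20$. This covers Case~2. In Case~1 with $L\ge2$, we have $\beta_0\le R^d\le a^{d/4}$, so $\beta<a^d$. Then $\beta$ equals one of the other two terms in its definition, and either one implies $\gamma\ge1/\beta\ge a^{-d}$. So this case is covered too. In Case~1 with $L=1$, we use $a\ge32a_0$ and $e^{-a_0^2}\le\gamma$ to get $e^{-a^2/512}\le e^{-a^2/1024}\gamma\le\varepsilon\gamma/20$.

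If $J=m$ in Case~2, then $sJg\ge n/2$. Otherwise $J\gtrsim\log s/\log\beta$ and $L\gtrsim\log a/\log s$, so that $t^dLsJg\gtrsim\lambda\beta\log a/\log\beta$. Lemma~\ref{lem:tribes} completes the proof.
\end{proof}

\paragraph{Conclusion.} Suppose that $\gamma\ge C_1$. Lemma~\ref{lem:bits} gives the first summand in \eqref{eq:Psi}. If $\beta\ge C_2$, Lemma~\ref{lem:param} gives the second. If $\beta<C_2$, the second summand is at most a constant times the first, since $a\le\nu$.

Suppose that $\gamma<C_1$. Then $1/q=\lambda/\gamma$ is large. So is $a$, because $a_0^2>\log(1+1/C_1)$. Hence $\beta\ge C_2$, and Lemma~\ref{lem:param} gives the second summand. It dominates the first up to a constant, since $\nu\le a\sqrt{C_1}$. \qed

\subsection{Proof of Theorem~\ref{thm:rule}}

Here $1\le\lambda\le2$, $1/q\asymp B$, $\nu\asymp\mu$ and $a\asymp\mu\sqrt B$. The third term in the definition of $\beta$ is at least $c(a^dB)^{1/2}$, so $\beta\asymp\min\{a^d,B\}$. For $B\ge B_0$ we have $\log(2+a)\lesssim\log(2+\beta)$ and $\log(2+\nu)\le\beta$. The upper bound follows from Theorem~\ref{thm:main}(2).

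For the lower bound let $\theta$ be the mean on $[0,1]^d$, with $\Delta=\sqrt d/m$. After multiplication by $m$, a replicate is the sum of the draws plus $\sigma\zeta$, where $\sigma=\sqrt d/a$. Choose $r$ with $\PP(\|\zeta\|_\infty\ge r)=0.01$. For a small constant $\varepsilon\le0.01$, we can place $k=\lfloor\varepsilon\min\{a^d,B\}\rfloor$ records at distinct points of a grid of mesh $2r\sigma$ in $[1/2,3/4]^d$. All other records are $0$. The test for a nonzero record $x_i$ rejects if some rescaled replicate lies in the cube $x_i+(-r\sigma,r\sigma)^d$.

Under $S$, a resample consists of one copy of $x_i$ and $m-1$ zeros with probability $q(1-k/n)^{m-1}\ge q(1-kq)\ge0.98q$. The power is therefore at least $1-\exp(-0.98\cdot0.99\,\lambda)>0.62$.

Now remove $x_i$, or replace it by $0$. A given record $x_j$ is the only nonzero draw with probability at most $2q$. The cubes $x_i-x_j+(-r\sigma,r\sigma)^d$, for nonzero records $x_j\ne x_i$, are disjoint from each other and from $(-r\sigma,r\sigma)^d$. So resamples with one nonzero draw contribute at most $2qB\cdot0.01\le0.04$ to the size. For every other resample, the first coordinate of the sum is $0$ or at least $1$. These resamples contribute at most $2B\,\Phi(r-1/(4\sigma))$, which tends to zero as $B\to\infty$. Hence all $k$ nonzero records are exposed for $B\ge B_0$.

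With a single nonzero record the contribution $0.04$ is absent. This proves the last assertion. \qed

\subsection{Proof of Remark~\ref{rem:ext}}

(1) Take $h=1/a$ and $Y=D=U=\lfloor aF\rfloor$. The entropy of $U$ equals the differential entropy of $U$ plus an independent uniform variable on $[0,1]^d$. Given $I^0$, it is therefore at most $C\log(2+kqa^2)$, which proves Lemma~\ref{lem:info}. Inequality \eqref{eq:disc} is trivial. The rest of the two proofs is unchanged, with the factors involving $v$ omitted.

(2) Let $\chi^2_{i,b}$ be the divergence for replicate $b$ given the earlier outputs. Let $\kappa$ be the largest $b\in\{0,\dots,B\}$ with $\sum_{b'\le b}\chi^2_{i,b'}\le1/5$. This is a stopping time, since the summands are predictable. Let $\Lambda_b$ be the likelihood ratio of $M(S_{-i})$ to $M(S)$ after $b$ steps. Under $M(S)$, the process $\Lambda_b^2/\prod_{b'\le b}(1+\chi^2_{i,b'})$ is a martingale, so $\E\Lambda_\kappa^2\le e^{1/5}$. Consequently,
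\[
\adv_i\le\PP(\kappa<B)+\tfrac12\sqrt{e^{1/5}-1}\le5\,\E\sum_b\chi^2_{i,b}+\tfrac14 .
\]
Thus $\E\sum_b\chi_{i,b}^2\ge1/20$ for every exposed individual. Apply Theorem~\ref{thm:sum} conditionally on the past to the set of the $k$ exposed individuals, and solve the resulting inequality for $k$ as we did for $k_1$ above. \qed

\end{document}
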